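# Symmetry Determines the Price of Competing with Unimodal Bayes Experts in Orthogonal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orthogonal Gaussian regression with known variance, Foster and Stine gave one procedure whose expected log-loss is within a constant factor of that of every Bayes expert with an i.i.d., symmetric, unimodal prior. We allow the experts to have dependent priors. Each coefficient is symmetric and unimodal given its scale, and the joint law of the scales need only be invariant under a permutation group $G$. For every $G$ we determine three quantities up to absolute constants:

- the divergence of the best expert at each coefficient vector;
- the best competitive ratio in divergence;
- the factor by which the sample must grow to come within a constant multiple of every expert's squared error, plus the error of one coordinate.

Each is given by counting orbits of subsets of the predictors. The last two are bounded for nested exchangeable designs of any depth. For stationarity, row-and-column exchangeability of a square array, and every primitive group other than the symmetric and alternating groups, they are as large as with no symmetry at all. For a wavelet tree with $p$ coefficients, the competitive ratio is bounded and the sample-size factor has order $\log\log p$. Linear-time procedures attain both wavelet bounds.

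**Keywords and phrases:** compound decision, divergence, oracle inequality, permutation group, thresholding, wavelet.

## 1. Introduction

Suppose that a response is regressed on $p$ orthonormal predictors, with independent Gaussian errors of known variance. The standardized least squares coefficients are sufficient, so we may take the data to be

$$Y=\beta+Z,\qquad Z\sim N(0,I_p). \tag{1}$$

One way to judge a variable selection procedure is to compare it, at each $\beta$, with an expert who has outside information. An expert who knows which coordinates to fit can be approached only to within a factor of order $\log p$ [6, 7]. Foster and Stine [8] studied instead *Bayes experts*, who are handed the best i.i.d. symmetric unimodal prior for the true $\beta$. Their *PolyShrink* procedure comes within a constant factor of all such experts in expected log-loss. They proposed this comparison as a finer way of ranking estimators.

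An i.i.d. prior, however, says nothing about where the large coefficients lie relative to one another. Large wavelet coefficients line up across scales near an edge, and effects in a nested design cluster within units. Priors that exploit such structure are dependent. Which of them can a statistician compete with?

We organize this question by symmetry. An expert who knows the coordinates respects no symmetry, and an i.i.d. expert respects every permutation. Between them lies one class of experts for each permutation group $G$. This paper finds the price of competing with each class.

For log-loss, the price is the best competitive ratio, which has the order of a combinatorial index $\omega(G)$. For squared error, the price is the factor of additional data needed to compete within a constant, which has the order of a second index $\lambda(G)$. Table 1 gives their values.

**Table 1.** *Orders of the two prices (Theorems 2–4).*

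| Symmetry of the experts | Ratio in log-loss, $\omega$ | Sample-size factor in squared error, $\lambda$ |
|---|---|---|
| None | $\log p/\log\log p$ | $\log p$ |
| Cyclic shifts | $\log p/\log\log p$ | $\log p$ |
| Rows and columns of a square array | $\log p/\log\log p$ | $\log p$ |
| Binary wavelet tree | $1$ | $\log\log p$ |
| Nested exchangeability, any depth | $1$ | $1$ |
| All permutations | $1$ | $1$ |

For wavelets the procedures are easy to describe. Place the coefficients on a complete binary tree of depth $L\ge2$, so that $p=2^{L+1}-1$. The experts must be indifferent to swapping the two subtrees below any node. They include level-dependent independent priors and zero-mean hidden Markov trees [4] whose parameters depend on the level.

Let $\phi$ be the standard normal density and $\gamma$ its convolution with the standard Cauchy density. Working up from the leaves, compute

$$\Lambda_j=\frac12\Big(1+\frac{\gamma(y_j)}{\phi(y_j)}\Big)\prod_{i\text{ child of }j}\frac{1+\Lambda_i}{2},\qquad g_{\rm tree}(y)=\Lambda_{\rm root}\prod_j\phi(y_j). \tag{2}$$

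The divergence of $g_{\rm tree}$ is at most a constant plus a constant multiple of that of every such expert.

For squared error, let $\bar S$ consist of a set of nodes $S$, all of their ancestors, and the root. Define

$$\hat S=\arg\max_S\Big\{\sum_{j\in S}y_j^2-48\big(|\bar S|+|S|\log 2L\big)\Big\},\qquad \hat\beta^{\rm tree}_j=y_j\,I\{j\in\hat S\}. \tag{3}$$

This estimator prunes the tree and hard thresholds what remains at a level of order $\sqrt{\log\log p}$. It competes with every tree-equivariant shrinkage rule whose sample is smaller by a factor of order $\log\log p$. No estimator can do so with a factor of smaller order.

**Remark.** All results concern model (1), and we have not optimized constants. For a general group we make no claim of computational efficiency.

Section 2 defines the experts and states the theorems, and Section 3 relates them to earlier work. Section 4 bounds the risk of the experts from below. Section 5 constructs the competing density. Sections 6 and 7 complete the proofs of Theorems 2 and 3. The first appendix treats the wavelet procedures, and the second holds the counting arguments.

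## 2. Competitive Analysis under a Symmetry Group

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For $S\subseteq\{1,\dots,p\}$, the vector $\beta_S$ agrees with $\beta$ on $S$ and is zero elsewhere. Let $G$ be any group of permutations of the coordinates. Write $GS$ for the orbit of the set $S$, and $G_T$ for the subgroup that fixes each element of $T$.

The class $\mathcal M_G$ consists of the priors under which

$$\beta_j=V_jU_j,\qquad j=1,\dots,p.$$

Here the $U_j$ are i.i.d. uniform on $[-1,1]$. The vector $V\in[0,\infty)^p$ is independent of them and has an arbitrary $G$-invariant law. Symmetric unimodal laws on the line are exactly the mixtures of centered uniforms, so $\mathcal M_G$ always contains the priors of [8]. As in that paper, unimodality keeps an expert from placing a point mass at the truth.

Let $P_\beta$ be the law of $Y$ and $m_\pi$ its marginal density under the prior $\pi$. The *divergence risk* of a density $g$, which is its expected accumulated excess log-loss, and the risk of the best expert are

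$$R(\beta,g)=D(P_\beta\parallel g),\qquad R_G(\beta)=\inf_{\pi\in\mathcal M_G}R(\beta,m_\pi).$$

The first theorem evaluates $R_G$. Up to a constant factor, the best expert chooses a subset of the predictors and pays for its position within its orbit.

**Theorem 1.** *Define the bounding function*

$$\Psi_G(\beta)=\min_S\Big\{\sum_{j\notin S}\beta_j^2+\sum_{j\in S}\log(2+\beta_j^2)+\log|GS|\Big\}. \tag{4}$$

*For every $p$, $G$ and $\beta$,*

$$c\,\Psi_G(\beta)\le R_G(\beta)\le C\,\Psi_G(\beta).$$

*The lower bound holds for $R(\beta,m)$ whenever $m$ is a $G$-invariant mixture of products of symmetric unimodal densities.*

For example, let $\beta_j^2=L$ along one root-to-leaf path of the wavelet tree, and let $\beta_j=0$ elsewhere. Then (4) has order $L\log L$ for the tree group. It has order $L^2$ for the larger group that permutes each level freely. The last sentence of the theorem applies to PolyShrink used level by level, which therefore loses a factor of order at least $L/\log L$ to the tree experts.

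An expert knows the orbit of $S$, whereas the statistician must also pay to identify the orbit. Let $\omega(G)$ be the infimum of the numbers $t\ge e$ such that

$$\#\{S:\ |S|\log t+\log|GS|\le K\}\le e^{tK}\quad\text{for all }K\ge1. \tag{5}$$

If (5) holds for $t$, it holds for all larger values.

**Theorem 2.** *For every $G$ there is a density $\tilde g$, the marginal of a prior in $\mathcal M_G$, such that*

$$(\forall\beta)\qquad R(\beta,\tilde g)\le\log2+C\,\omega(G)\,R_G(\beta). \tag{6}$$

*Conversely, every density $g$ satisfies*

$$\sup_\beta\frac{R(\beta,g)}{1+R_G(\beta)}\ge c\,\omega(G). \tag{7}$$

We turn to squared error. Let

$$Q_v(\beta,f)=E\|f(\beta+\sqrt v\,Z)-\beta\|^2$$

be the risk of an estimator $f$ at noise variance $v$, that is, with a fraction $1/v$ of the data. Let $Q_{G,v}(\beta)$ be the infimum of this risk over the posterior means, computed at variance $v$, of priors in $\mathcal M_G$.

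These posterior means belong to the larger class $\mathcal S_G$ of *equivariant shrinkage rules*. These are the estimators that commute with $G$ and have $f_j(y)$ between $0$ and $y_j$ for every $j$. Indeed, given $V$, the posterior of $\beta_j$ is $N(y_j,v)$ truncated to $[-V_j,V_j]$, and its mean lies between $0$ and $y_j$ [8, Lemma 3].

A very large coefficient costs little in squared error, and it can serve the expert as a landmark for locating smaller ones. The relevant complexity is therefore conditional on a set $T$ of landmarks:

$$h(W\mid T)=|W|+\log|G_TW|.$$

Let $\lambda(G)$ be the smallest $\lambda\ge1$ such that

$$N(T,K):=\#\{W:\ h(W\mid T)\le K\}\le e^{\lambda K}\quad\text{for all }T\text{ and }K\ge\max(1,|T|). \tag{8}$$

**Theorem 3.** *For every $G$ there is an estimator $\tilde\beta$ such that, with $v=256\,\lambda(G)$,*

$$(\forall\beta)\qquad Q_1(\beta,\tilde\beta)\le242\,v+847\inf_{f\in\mathcal S_G}Q_v(\beta,f)\le242\,v+847\,Q_{G,v}(\beta). \tag{9}$$

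*Conversely, for every $v\ge1$ and every estimator $\hat\beta$,*

$$\sup_\beta\frac{Q_1(\beta,\hat\beta)}{v+Q_{G,v}(\beta)}\ge\frac{c\,\lambda(G)}{v}. \tag{10}$$

The additive term $v$ is the error of one coordinate at the expert's noise level. Thus a sample-size advantage of order $\lambda(G)$ is necessary and sufficient for competing within a constant factor.

To evaluate the indices, call a rooted tree of depth $L\ge1$ *balanced* if all nodes at depth $i<L$ have the same number $d_i\ge2$ of children. Coefficients placed at its leaves form a nested design, and $L=1$ gives ordinary exchangeability.

**Theorem 4.**

*(a) For $p\ge16$, every $G$ has $\omega(G)\le C\log p/\log\log p$ and $\lambda(G)\le C\log p$. If $\log|G|\le p^{1-\epsilon}$ for some $0<\epsilon<1$, both orders are attained, with constants depending only on $\epsilon$.*

*(b) If $G$ is the automorphism group of a balanced tree acting on its leaves, then $\omega(G)\le C$ and $\lambda(G)\le C$.*

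*(c) If the same group acts on all of the nodes, then $\omega(G)\le C$ and $c\log2L\le\lambda(G)\le C\log2L$.*

*(d) Let $G$ be primitive, that is, transitive and preserving no nontrivial partition. If $G$ contains the alternating group, both indices are bounded. Otherwise both have the largest possible orders, given in (a).*

**Theorem 5.** *Let $G$ be the automorphism group of the complete binary tree of depth $L\ge2$, acting on all of its nodes, and let $v=384\log2L$. The procedures (2) and (3) take $O(p)$ arithmetic operations and evaluations of $\gamma$ and $\phi$. For all $\beta$,*

$$R(\beta,g_{\rm tree})\le C\{1+R_G(\beta)\},\qquad Q_1(\beta,\hat\beta^{\rm tree})\le C\Big\{v+\inf_{f\in\mathcal S_G}Q_v(\beta,f)\Big\}.$$

## 3. Connections

For the trivial group, the best shrinkage rule has risk of order $\sum_j\min(\beta_j^2,v)$. Theorem 3 then gives a form of the risk inflation bounds of Donoho and Johnstone [6] and Foster and George [7]. For the full symmetric group, Theorem 2 gives the constant-factor conclusion of Foster and Stine [8], with exchangeable experts in place of i.i.d. ones. Their argument summarizes a scalar prior by one tail probability and adds over coordinates. Dependent priors permit neither step, and Lemma 3 below takes their place.

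Comparison with the best permutation-equivariant rule is the subject of compound decision theory [16]. Jiang and Zhang [12] obtain oracle inequalities against separable rules. Greenshtein and Ritov [10] and Liang and Han [14] compare the separable and equivariant oracles, and Weinstein [18] describes the latter in general problems. Under conditions on $\beta$, the bounds in this literature are much sharper than constant factors, but they concern the full symmetric group.

Wu, Weinstein and Blei [20] develop empirical Bayes models and algorithms for other symmetries, including stationarity and exchangeable arrays. Theorem 4(a) shows that, for cyclic shifts and square arrays, no method has a constant-factor guarantee at every $\beta$. This does not conflict with good average performance under a fixed invariant prior. To our knowledge, competitive bounds for a general group have not been determined before.

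Upper bounds in terms of a code length for subsets are standard [3], and Abramovich and Grinshtein [1] study minimax lower bounds under structural constraints. The main additional step here is to show that *every* invariant expert pays the orbit code length at *every* $\beta$.

Several of our devices have precedents. Recursion (2) is a form of context-tree weighting [19], and (3) is a variant of dyadic CART [5]. Summing over all subsets of a small set, as in Lemma 3, is familiar from work on expectation thresholds [9]. Lemma 5 combines a counting inequality of Barvinok and Samorodnitsky [2] with the information bound on selection bias of Russo and Zou [17]. The nested sets of Section 7 are in the spirit of Lepskii [13].

Finally, we explain why Theorem 3 measures the price in sample size. The ratio of quadratic risks at equal noise levels is sensitive to the exact position of a threshold. Let $p=n^2$, and let $G$ permute each of $n$ fixed blocks of size $n$ separately. Then $\lambda(G)\le C$, as shown in Section A.2.

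Now take a single nonzero coefficient of height $a=\sqrt{3\log n}$. The rule that hard thresholds the correct block at $\sqrt{2.5\log n}$ and sets the other blocks to zero lies in $\mathcal S_G$ and has bounded risk. If instead the location is uniform on all $p$ coordinates, the largest noise value is about $\sqrt{4\log n}$. The posterior probability of the true location then tends to zero, so every estimator has maximum risk at least $(1-o(1))a^2$.

The equal-noise ratio against $\mathcal S_G$ is thus of order at least $\log p$ here, although a constant multiple of the data closes the gap. We do not characterize the equal-noise ratio for general $G$. Taking $v=1$ in (10) bounds it below.

## 4. Lower Bounds for the Risk of Experts

We use two standard facts. Suppose that $\beta$ in (1) is random with finite second moment, and let $M=E\|\beta-E(\beta\mid Y)\|^2$. Then, for every density $g$,

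$$\tfrac12M\le I(\beta;Y)\le E\,R(\beta,g). \tag{11}$$

The right inequality holds because the true marginal minimizes the average divergence. For the left, Guo, Shamai and Verdú [11] show that $I(\beta;Y)=\frac12\int_0^1M(s)\,ds$, where $M(s)$ is the Bayes risk at noise variance $1/s$. The function $M(s)$ is nonincreasing.

The second fact is the variational inequality

$$D(P\parallel\nu)\ge E_P\log\eta-\log E_\nu\,\eta\qquad(\eta>0). \tag{12}$$

The first two lemmas show that an expert pays for the sizes of the coefficients.

**Lemma 1.** *If $m$ is a mixture of products of symmetric unimodal densities, then $R(\beta,m)\ge c\sum_j\log(1+\beta_j^2)$.*

*Proof.* By symmetry we may take all $\beta_j\ge0$. For each $b\ge0$ we find a positive function $\eta_b$ whose average over every interval $[-u,u]$ is at most 1 and for which

$$E\log\eta_b(b+Z_1)\ge c\log(1+b^2).$$

Since $m$ is a mixture of products of centered uniforms, we then have $E_m\prod_j\eta_{\beta_j}(Y_j)\le1$, and (12) gives the lemma.

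For $b\le100$, take $\eta_b(y)=1+\delta\,\mathrm{sign}(y)$ with $\delta=P(|Z_1|\le b)$. Its averages equal 1. The expected logarithm is the divergence between Bernoulli laws with means $(1+\delta)/2$ and $1/2$. Pinsker's inequality bounds this below by $\delta^2/2$, which suffices on this range.

For $b>100$, take $\eta_b(y)=\frac12+\frac b8I\{|y-b|\le2\}$. Its averages are at most $\frac12+\frac{b}{4(b-2)}\le1$. The expected logarithm is at least $0.95\log(b/8)-0.05\log2$. □

**Lemma 2.** *If $f_j(y)$ lies between $0$ and $y_j$ for all $j$ and $y$, then $\sum_j\min(\beta_j^2,v)\le7\,Q_v(\beta,f)$.*

*Proof.* Suppose that $\beta_j\ge0$; the other case is symmetric. With probability more than $1/7$ we have $Z_j\le-1$. On this event $f_j\le\max(0,\beta_j-\sqrt v)$, so the error in coordinate $j$ is at least $\min(\beta_j,\sqrt v)$. □

The next lemma is where the group enters. An equivariant rule that approximately locates a set must have evidence against every invariant law, enough to pay for the exact orbit of a subset that it finds.

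**Lemma 3.** *Let $H$ be a permutation group, and let $P$ and $\nu$ be laws for $Y$, with $\nu$ invariant under $H$. Let $\hat S$ be a set chosen from $Y$ by an $H$-equivariant, possibly randomized, rule. Let $\mathcal W$ be a family of subsets of a set $A$. If*

$$P(|\hat S|\le s,\ \hat S\cap A\in\mathcal W)\ge\tfrac12,$$

*then some $W\in\mathcal W$ satisfies*

$$\log|HW|\le2D(P\parallel\nu)+(s+|A|+2)\log2.$$

*Proof.* Call the displayed event $\mathcal E$, and write $D=D(P\parallel\nu)$. Data processing gives $D\ge P(\mathcal E)\log(1/\nu(\mathcal E))-\log2$, so $\nu(\mathcal E)\ge e^{-2D}/4$. The set $\hat S\cap A$ takes at most $2^{|A|}$ values. Hence some $W\in\mathcal W$ has

$$\nu(W\subseteq\hat S,\ |\hat S|\le s)\ge2^{-|A|-2}e^{-2D}.$$

Under $\nu$ the law of $\hat S$ is $H$-invariant, so this probability is the same for every set in the orbit $HW$. The sum of these probabilities over the orbit is at most $2^s$, because a set of size at most $s$ has at most $2^s$ subsets. Thus $|HW|\,2^{-|A|-2}e^{-2D}\le2^s$. □

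*Proof of the lower bound in Theorem 1.* Given $V$, the coordinates of $Y$ are independent, symmetric and unimodal. Every $m_\pi$ with $\pi\in\mathcal M_G$ is therefore of the form named in the theorem. Fix a density $m$ of that form, and put $K=R(\beta,m)$ and $A=\{j:|\beta_j|\ge1\}$. Lemma 1 gives

$$|A|+\sum_{j\notin A}\beta_j^2+\sum_{j\in A}\log(2+\beta_j^2)\le CK. \tag{13}$$

If $A$ is empty, take $S=\emptyset$ in (4). Otherwise $K\ge c$.

Place the uniform prior on the orbit of the vector $\beta$, and let $\beta'$ be a draw from the resulting posterior. Since $m$ is invariant, $R(\cdot,m)=K$ throughout the orbit. By (11), the Bayes risk is at most $2K$, so the posterior draw has average squared error at most $4K$. The draw is equivariant, and so its risk is the same at each point of the orbit. Consequently $\|\beta'-\beta\|^2\le8K$ with $P_\beta$-probability at least $1/2$.

The set $\hat S=\{j:|\beta_j'|\ge1\}$ has exactly $|A|$ elements. For $j\in A\setminus\hat S$ we have $\beta_j^2\le2(\beta_j-\beta_j')^2+2$. Apply Lemma 3 with $H=G$, $\nu=m$, $s=|A|$ and

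$$\mathcal W=\{W\subseteq A:\ \|\beta_{A\setminus W}\|^2\le16K+2|A|\}.$$

It yields $W\in\mathcal W$ with $\log|GW|\le CK$. Taking $S=W$ in (4) and using (13) gives $\Psi_G(\beta)\le CK$. □

For squared error we need a conditional version of this argument. Fix $v>0$ and write $S(b)=\{j:b_j^2\ge v\}$. For an integer $k\ge1$, let $\Theta_k$ be the set of vectors $b$ with the following two properties.

(i) $\sum_j\min(b_j^2,v)\le vk$. In particular, $|S(b)|\le k$.

(ii) For every $T\subseteq S(b)$ there is a set $W\subseteq S(b)\setminus T$ with

$$\|b_{S(b)\setminus(T\cup W)}\|^2\le4vk,\qquad h(W\mid T)\le\|b_W\|^2/v+20k.$$

Property (ii) says that, whichever large coefficients have been located, nearly all of the remaining signal lies on a set whose complexity is small relative to the signal it carries.

**Lemma 4.** *If $f\in\mathcal S_G$ and $k\ge\max\{1,7Q_v(\beta,f)/v\}$, then $\beta\in\Theta_k$.*

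*Proof.* Lemma 2 gives (i). Let $P=N(\beta,vI)$ and $\hat S=\{j:|f_j(Y)|\ge\sqrt v/2\}$. By Markov's inequality, $\|f(Y)-\beta\|^2\le vk$ with $P$-probability at least $1/2$. On this event,

$$\frac v4|\hat S|\le\sum_j\min(f_j^2,v)\le2\sum_j\min(\beta_j^2,v)+2\|f-\beta\|^2\le4vk,$$

so $|\hat S|\le16k$. Moreover, each $j\in S(\beta)\setminus\hat S$ has $\beta_j^2\le4(f_j-\beta_j)^2$, so $\|\beta_{S(\beta)\setminus\hat S}\|^2\le4vk$.

Fix $T\subseteq S(\beta)$. The law $\nu=N(\beta_T,vI)$ is invariant under $G_T$. Apply Lemma 3 with $H=G_T$, $A=S(\beta)\setminus T$, $s=16k$ and $\mathcal W=\{W\subseteq A:\|\beta_{A\setminus W}\|^2\le4vk\}$. For the resulting $W$,

$$2D(P\parallel\nu)=\|\beta_{T^c}\|^2/v\le\|\beta_W\|^2/v+5k.$$

Hence $h(W\mid T)\le k+\|\beta_W\|^2/v+5k+19k\log2$, which gives (ii). □

## 5. The Mixture Marginal

For a probability distribution $q$ on subsets, define

$$g_q(y)=\sum_Sq(S)\prod_{j\in S}\gamma(y_j)\prod_{j\notin S}\phi(y_j).$$

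This is the marginal of a spike-and-slab prior with Cauchy slabs. The prior lies in $\mathcal M_G$ when $q$ is $G$-invariant.

Since $\gamma(y)\ge c/(1+y^2)$, Jensen's inequality gives $D(N(b,1)\parallel\gamma)\le C\log(2+b^2)$. Keeping one term of the mixture, we find for every $S$ that

$$R(\beta,g_q)\le\log\frac1{q(S)}+\frac12\sum_{j\notin S}\beta_j^2+C\sum_{j\in S}\log(2+\beta_j^2). \tag{14}$$

Taking $q$ uniform on the orbit of the minimizer in (4) proves the upper bound in Theorem 1.

The density $\tilde g$ of Theorem 2 spreads its weight over all orbits. Put $t=2\omega(G)$, so that (5) holds, and write $h_t(S)=|S|\log t+\log|GS|$. Set

$$\tilde g=g_q,\qquad q(S)\propto e^{-3t\,h_t(S)}.$$

Every nonempty $S$ has $h_t(S)\ge1$. Grouping the sets with $K-1\le h_t(S)<K$ and using (5), we see that the normalizing constant is at most

$$1+\sum_{K\ge2}e^{tK-3t(K-1)}\le2.$$

## 6. Proof of Theorem 2

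*Proof of (6).* Keep $t=2\omega(G)$. Let $S$ attain the minimum in (4), and put $S'=\{j\in S:\beta_j^2\ge t\}$. Every image of $S'$ is a subset of an image of $S$, so $|GS'|\le2^{|S|}|GS|$. Both $|S'|\log t$ and $|S|\log2$ are at most $\sum_{j\in S}\log(2+\beta_j^2)$. It follows that

$$h_t(S')\le2\Psi_G(\beta),\qquad\sum_{j\notin S'}\beta_j^2\le\Psi_G(\beta)+t|S|\le Ct\,\Psi_G(\beta).$$

Applying (14) to $S'$ gives $R(\beta,\tilde g)\le\log2+Ct\,\Psi_G(\beta)$. Theorem 1 completes the proof. □

For the converse we need a hard prior whose supports lie in a prescribed family. We build it from centered boxes so that it will also serve in Section 7.

Let $\mathcal F$ be a nonempty family of subsets, and let $\xi\sim N(0,I_p)$. Let $W^*\in\mathcal F$ maximize $\|\xi_W\|^2$, with ties broken in a fixed order, and put $w=E\|\xi_{W^*}\|^2$. With $B_j$ i.i.d. uniform on $[0,1]$ and independent of $\xi$, define

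$$\beta_j=B_j\,\xi_j\,I\{j\in W^*\}. \tag{15}$$

The set $W^*$ depends only on the absolute values $|\xi_j|$. Given those values, $\beta$ is uniform on a centered box with half-widths $|\xi_j|I\{j\in W^*\}$.

**Lemma 5.** *Under the prior (15) and model (1), $E\|\beta\|^2=w/3$ and the Bayes risk satisfies $M\ge w/144$. Moreover, $w\ge c\log|\mathcal F|$.*

*Proof.* Direct calculation gives $E\|\beta\|^2=w/3$ and $E\langle\xi,\beta\rangle=w/2$. Let $\beta'$ be a posterior draw, conditionally independent of $(\xi,\beta)$ given $Y$. Data processing and (11), with $g$ the standard normal density, give

$$I(\xi;\beta')\le I(\beta;Y)\le w/6.$$

Apply (12) to the joint law of $(\xi,\beta')$ and the product of its marginals, with $\eta=\exp(\langle\xi,\beta'\rangle-\|\beta'\|^2/2)$. The result is

$$E\langle\xi,\beta'\rangle\le I(\xi;\beta')+\tfrac12E\|\beta'\|^2\le w/3.$$

The vector $\beta-\beta'$ is supported on the union of two members of $\mathcal F$. Hence $\langle\xi,\beta-\beta'\rangle\le\sqrt2\,\|\xi_{W^*}\|\,\|\beta-\beta'\|$. Since $E\|\beta-\beta'\|^2=2M$, the Cauchy–Schwarz inequality gives $w/6\le2\sqrt{wM}$, or $M\ge w/144$.

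For the last claim, Theorem 3.1 of [2] states that

$$\log|\mathcal F|\le E\max_{W\in\mathcal F}\sum_{j\in W}X_j$$

when the $X_j$ are i.i.d. standard logistic. For $x\ge0$ we have $P(X_j>x)\le\min(\frac12,e^{-x})$, which is at most $P(C\xi_j^2>x)$ for a large enough absolute constant $C$. We may therefore couple the variables so that $X_j\le C\xi_j^2$ for all $j$. □

*Proof of (7).* Under the prior (15), Lemma 5 and (11) give $E\,R(\beta,g)\ge w/288$ for every $g$.

If $\omega(G)\le2e$, take $\mathcal F=\{\{1\}\}$. Then $w=1$ and $E\Psi_G(\beta)\le E\|\beta\|^2=1/3$. By Theorem 1, the supremum in (7) is at least a constant.

Otherwise put $t=\omega(G)/2>e$. Then (5) fails for some $K\ge1$. Let $\mathcal F$ be the family counted there, so that $w\ge c\,tK$. Take $S=W^*$ in (4) and use $\log(2+x)\le2\log t+x/t$. This gives $\Psi_G(\beta)\le2K+\|\beta\|^2/t$, and hence

$$1+E\Psi_G(\beta)\le Cw/t.$$

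By Theorem 1, the supremum in (7) is at least $c\,t$. □

## 7. Proof of Theorem 3

Write $\lambda=\lambda(G)$, and define $\Theta_k$ as in Section 4 with $v=256\lambda$. For data $y$, let $\mathcal C_k(y)$ be the set of $b\in\Theta_k$ such that

$$\|(y-b)_W\|^2\le16\lambda\{k+h(W\mid T)\}\quad\text{for all }T\subseteq S(b)\text{ and all }W. \tag{16}$$

Each candidate $b$ is thus tested using its own large coefficients as landmarks. The sets $\mathcal C_k(y)$ increase with $k$. Also $y\in\mathcal C_p(y)$, as one sees by taking $W=S(y)\setminus T$ in (ii).

Define $\tilde\beta(y)$ to be an element of the first nonempty $\mathcal C_k(y)$. The relation $b\in\mathcal C_k(y)$ is semialgebraic in $(y,b)$, so the choice can be made measurably.

**Lemma 6.** *If $\beta\in\Theta_k$, then $P_\beta(\beta\notin\mathcal C_k(Y))\le e^{-k}$.*

*Proof.* Fix an integer $K\ge k$. By (8), at most $2^ke^{\lambda K}$ pairs $(T,W)$ have $T\subseteq S(\beta)$ and $h(W\mid T)\le K$. Since $Ee^{Z_j^2/4}=\sqrt2$, each such $W$ satisfies

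$$P(\|Z_W\|^2>16\lambda K)\le2^{K/2}e^{-4\lambda K}.$$

The sum over pairs and over $K\ge k$ is at most $\sum_{K\ge k}e^{-1.9K}\le e^{-k}$. Outside these events, take $K=\max(k,\lceil h(W\mid T)\rceil)\le k+h(W\mid T)$ to obtain (16). □

**Lemma 7.** *If $b,b'\in\mathcal C_k(y)$, then $\|b-b'\|^2\le121\,vk$.*

*Proof.* Both vectors satisfy (16) with $T=S(b)\cap S(b')$. Therefore, for every $W$,

$$\|(b-b')_W\|^2\le\frac v4\{k+h(W\mid T)\}. \tag{17}$$

Since $h(T\mid T)=|T|\le k$, we get $\|(b-b')_T\|^2\le vk/2$.

Next let $W$ be the set that property (ii) provides for $b$ and $T$. It is disjoint from $S(b')$, so $\|b'_W\|^2\le vk$. By (17),

$$\|b_W\|^2\le2vk+\frac v2\{21k+\|b_W\|^2/v\},$$

and so $\|b_W\|^2\le25vk$. Properties (i) and (ii) now give $\|b_{T^c}\|^2\le30vk$. The same bound holds for $b'$. Hence $\|b-b'\|^2\le vk/2+120vk$. □

*Proof of (9).* Fix $f\in\mathcal S_G$, and put $Q=Q_v(\beta,f)$ and $k_0=\lceil\max(1,7Q/v)\rceil\le1+7Q/v$. By Lemma 4, $\beta\in\Theta_k$ for all $k\ge k_0$.

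Let $\kappa$ be the least $k\ge k_0$ with $\beta\in\mathcal C_k(Y)$. Lemma 6 gives $E\kappa\le k_0+1$. Both $\beta$ and $\tilde\beta$ lie in $\mathcal C_\kappa(Y)$, so Lemma 7 yields

$$Q_1(\beta,\tilde\beta)\le121\,v\,E\kappa\le242\,v+847\,Q.\qquad\square$$

*Proof of (10).* Now let $v\ge1$ be arbitrary. If $\lambda=1$, use (15) with $\mathcal F=\{\{1\}\}$. Every estimator has average risk at least $1/144$, while the expert concentrated at zero has average risk $1/3$. This proves (10) in that case.

If $\lambda>1$, choose $T=\{j_1,\dots,j_r\}$ and $K$ for which equality holds in (8). Let

$$\mathcal F=\{W\setminus T:\ h(W\mid T)\le K\}.$$

Then $\log|\mathcal F|\ge(\lambda-\log2)K\ge c\lambda K$, and every $W\in\mathcal F$ has $h(W\mid T)\le K$.

Draw the coordinates of $\beta$ outside $T$ from (15). Independently, draw $\beta_{j_i}$ uniformly from $[-a^i,a^i]$, where $a$ is large. By Lemma 5, every estimator has average risk at least $c\lambda K$ at noise variance 1.

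It remains to bound the average risk of the experts. Condition on the values $|\xi_j|$, so that $\beta$ is uniform on a fixed centered box. Applying a uniformly random $\alpha\in G$ to this box gives a prior $\pi\in\mathcal M_G$. By equivariance, the risk of its posterior mean at variance $v$, averaged over the box, equals the Bayes risk of $\pi$. We claim that the limit superior of this Bayes risk as $a\to\infty$ is at most $CvK$.

Suppose first that $\tau=(\alpha j_1,\dots,\alpha j_r)$ is revealed. The support then lies in one of at most $e^K$ known sets $S$, each of size at most $2K$. Least squares over the union of these coordinate subspaces has loss at most $8v\max_S\|Z_S\|^2$. By Jensen's inequality,

$$E\max_S\|Z_S\|^2\le4\log\sum_SEe^{\|Z_S\|^2/4}\le4\log(e^K2^K).$$

The Bayes risk given $\tau$ is therefore at most $CvK$.

Now let $u_\tau=E(Z\mid Y,\tau)$, and let $\tau'$ be a conditionally independent copy of $\tau$ given $Y$. Withholding $\tau$ raises the Bayes risk by

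$$\frac v2E\|u_\tau-u_{\tau'}\|^2\le2v\,E\big(\|u_\tau\|^2;\ \tau\ne\tau'\big)\le2v\big\{E\|Z\|^4\,P(\tau\ne\tau')\big\}^{1/2}.$$

As $a\to\infty$, ranking the $|Y_j|$ recovers $\tau$ with probability tending to 1. Hence $P(\tau\ne\tau')\to0$, which proves the claim.

The Bayes risk never exceeds $pv$, so Fatou's lemma allows us to average the claim over $\xi$. The supremum in (10) is therefore at least $c\lambda K/(v+CvK)\ge c\lambda/v$. □

## Appendix: Calculating the wavelet estimators

This appendix proves Theorem 5. It uses one fact from Lemma 8 below: for all sets of nodes $W$ and $T$,

$$|\bar W\setminus\bar T|\le2h(W\mid T). \tag{18}$$

**The density.** Generate a random set $S$ as follows. The root is active. Each active node joins $S$ with probability $1/2$ and activates each of its children with probability $1/2$, all independently.

If $q$ is the law of $S$, then (2) computes $g_q$ in one pass. Each active node tosses at most three coins, so $q(S)\ge8^{-|\bar S|}$. By (18), $|\bar S|\le1+2|S|+2\log|GS|$. Inequality (14) now gives $R(\beta,g_{\rm tree})\le C\{1+\Psi_G(\beta)\}$, and Theorem 1 gives the first bound.

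**The estimator.** Put $\ell=\log2L\ge1$. To solve (3), compute from the leaves upward

$$\Gamma_j=(y_j^2-48\ell)_+-48+\sum_{i\text{ child of }j}(\Gamma_i)_+.$$

Then descend from the root through the children with $\Gamma_i>0$, and keep the visited nodes with $y_j^2>48\ell$.

To bound the risk, fix $f\in\mathcal S_G$. Let $v=384\ell$ and $k=\lceil\max(1,7Q_v(\beta,f)/v)\rceil$. By Lemma 4, $\beta\in\Theta_k$. Write $S_0=S(\beta)$. For disjoint sets $F$ and $T$, adding $F$ to $T$ raises the penalty in (3) by $48\,d(F\mid T)$, where

$$d(F\mid T)=|\bar F\setminus\bar T|+\ell|F|.$$

Let $\zeta$ be the maximum of $\|Z_F\|^2-12\,d(F\mid T)$ over $T\subseteq S_0$ and $F$ disjoint from $T$. With $x=\sqrt2\,e^{-3\ell}\le1/(2L)$,

$$Ee^{\zeta/4}\le\sum_{T\subseteq S_0}\sum_Fx^{|F|}e^{-3|\bar F\setminus\bar T|}.$$

Fix $T$. For $j\notin\bar T$, let $a_j$ be the total weight of the nonempty sets $F$ in the subtree rooted at $j$, counting only ancestors within that subtree. Then

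$$a_j=e^{-3}\Big\{(1+x)\prod_{i\text{ child of }j}(1+a_i)-1\Big\}.$$

Induction from the leaves gives $a_j\le7e^{-3}x\le x$. Each node of $\bar T$ thus contributes a factor of at most $(1+x)^3$ to the sum over $F$. Since $|\bar T|\le2kL$, that sum is at most $e^{3k}$. Hence $Ee^{\zeta/4}\le2^ke^{3k}$ and $E\zeta\le16k$.

Now put $T=\hat S\cap S_0$ and $F=\hat S\setminus S_0$. Comparing $\hat S$ with $T$ in (3) gives

$$48\,d(F\mid T)\le\|Y_F\|^2\le2vk+2\|Z_F\|^2\le2vk+2\zeta+24\,d(F\mid T).$$

Thus $12\,d(F\mid T)\le vk+\zeta$, and so $\|Z_F\|^2\le vk+2\zeta$.

Let $W$ be the set that property (ii) provides for $\beta$ and $T$. It is disjoint from $\hat S$. Compare $\hat S$ with $\hat S\cup W$, and use $d(W\mid\hat S)\le d(W\mid T)$ together with (18):

$$\|Y_W\|^2\le48\{2h(W\mid T)+\ell k\}\le\tfrac14\|\beta_W\|^2+Cvk.$$

Since $\|\beta_W\|^2\le2\|Y_W\|^2+2\|Z_{S_0}\|^2$, it follows that $\|\beta_W\|^2\le Cvk+4\|Z_{S_0}\|^2$. The loss is therefore

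$$\|Z_T\|^2+\|Z_F\|^2+\|\beta_{\hat S^c}\|^2\le\|Z_{S_0}\|^2+(vk+2\zeta)+(\|\beta_W\|^2+5vk).$$

Its expectation is at most $Cvk\le C\{v+Q_v(\beta,f)\}$. □

## Appendix: Proofs of the counting bounds

This appendix proves Theorem 4. For $t\ge e$, the count in (5) is at most $N(\emptyset,K)$. A bound $N(\emptyset,K)\le e^{CK}$ for all $K\ge1$ therefore implies that $\omega(G)$ is bounded.

### A.1. Trees

Let $G$ be the automorphism group of a balanced tree. Given sets of nodes $T$ and $W$, put $\Delta=\bar W\setminus\bar T$. For $j\in\bar T\cup\Delta$, let $n_j$ be the number of children of $j$ outside $\bar T$, and let $r_j$ be the number of its children in $\Delta$.

**Lemma 8.** *We have $|G_TW|\ge\prod_{j\in\bar T\cup\Delta}\binom{n_j}{r_j}$ and $|\Delta|\le2h(W\mid T)$.*

*Proof.* The orbit of $W$ under $G_T$ maps onto the orbit of $\Delta$. Let $o_j$ count the images of the part of $\Delta$ in the subtree at $j$, under automorphisms of that subtree that fix its nodes in $\bar T$.

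The $r_j$ occupied children can be moved to any $r_j$ of the $n_j$ free positions. For each choice of positions, automorphisms act independently within the subtrees of the children. Hence $o_j\ge\binom{n_j}{r_j}\prod_io_i$, with the product over the children in $\bar T\cup\Delta$. Induction gives the first claim.

A node of $\Delta$ with $r_j=0$ belongs to $W$. Since $\Delta$ is a forest, it has no more nodes with $r_j\ge2$ than nodes with $r_j=0$. Each node of $\Delta$ with $r_j=1$ contributes a factor of at least 2 to the product. Therefore

$$|\Delta|\le2|W|+\log_2|G_TW|\le2h(W\mid T).\qquad\square$$

*Proof of Theorem 4(b) and (c).* Fix $T$ and $K\ge\max(1,|T|)$, and consider the sets $W$ with $h(W\mid T)\le K$. Let $N_1$ count the possible vectors $(r_j)_{j\in\bar T}$, and let $N_2$ count the possible sets $W\cap\bar T$.

Given $(r_j)_{j\in\bar T}$, grow a random forest as follows. Each $j\in\bar T$ selects $r_j$ of its free children uniformly. Each selected node then selects $r$ of its children, uniformly placed, with probability $2^{-r-1}$. This defines a subprobability distribution on forests.

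By Lemma 8, each $\Delta$ under consideration has probability at least $e^{-K}2^{-2|\Delta|}\ge e^{-K}2^{-4K}$. There are thus at most $e^K2^{4K}$ choices of $\Delta$. For each, there are at most $2^{2K}$ choices of $W\cap\Delta$. Hence

$$N(T,K)\le e^K2^{6K}N_1N_2. \tag{19}$$

*Coefficients at the leaves.* Here $W\cap\bar T\subseteq T$, so $N_2\le2^K$. If $j\in\bar T$ is at height $s_j\ge1$ above the leaves, each of its children in $\Delta$ begins a path of $s_j$ nodes in $\Delta$. These paths are disjoint, so $\sum_{j\in\bar T}r_js_j\le2K$. The set $\bar T$ has at most $K$ nodes at each height. Therefore

$$N_1\le e^{2K}\prod_{s\ge1}(1-e^{-s})^{-K}\le e^{3K}.$$

By (19), $\lambda(G)\le C$, and so $\omega(G)\le C$. This proves (b).

*Coefficients at all nodes.* Each child counted by $\sum_{j\in\bar T}r_j$ heads a separate subtree that meets $W$. Hence $\sum_{j\in\bar T}r_j\le K$. We also have $|W\cap\bar T|\le K$.

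If $T=\emptyset$, then $N_1\le K+1$ and $N_2\le2$, which gives $\omega(G)\le C$. In general $|\bar T|\le2KL$. With $x=1/(2L)$, the number of nonnegative integer vectors on $\bar T$ with sum at most $K$ is at most

$$x^{-K}(1-x)^{-|\bar T|}\le(2L)^Ke^{2K}.$$

This bounds both $N_1$ and $N_2$, so $\lambda(G)\le C\log2L$.

For the reverse inequality, let $T$ be a single leaf and $K=1$. All $L+1$ nodes on its path are fixed by $G_T$. Thus $N(T,1)\ge L+1$ and $\lambda(G)\ge\log(L+1)$. This proves (c). □

### A.2. Other groups

*Proof of Theorem 4(a).* At most $(p+1)^s$ sets have size at most $s$. Hence (8) holds with $\lambda=\log(p+1)$, and (5) holds once $t\log t\ge\log(p+1)$. These are the upper bounds.

If $\log|G|\le p^{1-\epsilon}$, put $k=\lceil p^{1-\epsilon}\rceil$. There are at least $(p/k)^k$ sets of size $k$, and each has $\log|GS|\le k$. Taking $T=\emptyset$ and $K=2k$ in (8) gives $\lambda(G)\ge\frac12\log(p/k)$. Taking $K=2k\log t$ in (5) shows that every admissible $t$ has $t\log t\ge\frac12\log(p/k)$. Since $\log(p/k)\ge\epsilon\log p-\log2$ and both indices are at least 1, the lower bounds follow. □

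*Proof of Theorem 4(d).* Maróti [15], using the classification of finite simple groups, shows that a primitive group of degree $p$ that does not contain the alternating group has order less than $50\,p^{\sqrt p}$. Part (a), with $\epsilon=1/3$, covers such groups for all large $p$.

The symmetric group is the case $L=1$ of (b). Passing to the alternating group lowers each $h(W\mid T)$ by at most $\log2$, and so at most doubles $\lambda$. □

*The example of Section 3.* Let $G$ permute each of $n$ blocks of size $n$ separately, and let $G^+$ permute the blocks as well. Suppose that $r$ blocks meet $W$ but not $T$. Then $|G^+_TW|\le n^r|G_TW|$.

If such a block contains $s\ge1$ elements of $W$, it contributes $s+\log\binom ns\ge\log n$ to $h(W\mid T)$ computed in $G$. The complexity in $G^+$ is therefore at most twice that in $G$. Hence $\lambda(G)\le2\lambda(G^+)$, which is bounded by Theorem 4(b).
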